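\documentclass[11pt]{article}
\usepackage{times,amssymb,amsthm,amsmath,fullpage}

\newcommand{\wbase}{w_{\mathrm{base}}}
\newcommand{\POL}{\mathsf{POL}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\out}{\mathrm{out}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{claim}{Claim}

\begin{document}
\title{\Large Steady-State Optimality Is Undecidable in CPSs\\ with Random Delay-Workload Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cyber-physical system (CPS), a slow iteration can enlarge the workload of the next one. An, Yang, and Ha proved that a steady state minimizes the long-run power of a sustainable system when this dependence is a continuous nondecreasing curve, and they proposed a stochastic extension as future work. We show that their theorem does not survive a very small such extension, in which a fair coin selects one of two known nondecreasing curves in each iteration.

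Fix a power function satisfying a mild nonlinearity condition, such as $s^\alpha$ with $\alpha>1$. We construct two arbitrarily close piecewise linear curves whose data are fixed rationals, except for the height of one breakpoint. A steady state is asymptotically optimal exactly when this height is at least a certain \emph{noncomputable} number. Steady-state optimality is therefore undecidable, although the state is a single, fully observed number. This concerns exact asymptotic optimality. For power $s^\alpha$ and relative noise $\eps$, we also show that the worst-case loss of steady states is exactly the factor $((1+\eps)^\alpha+(1-\eps)^\alpha)/2$, provided that the speed limit permits the best delay of the mean curve.
\end{abstract}

\section{Introduction}

An object tracker that spends longer on one frame must search a larger area in the next. Lowering the processor speed thus saves energy now and creates work later. An, Yang, and Ha~\cite{AYH}, extending~\cite{YH}, model this by a nondecreasing curve $W$: an iteration of delay $t$ is followed by one of workload $W(t)$. For continuous $W$, they prove that it is asymptotically optimal to move to a reachable delay that minimizes $W(t)/t$ and to stay there. If the curve is piecewise linear, this delay is found by inspecting finitely many points.

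Real workloads also depend on the scene, and~\cite{AYH} closes by suggesting stochastic parameters. One might hope that a steady state remains optimal when the noise is small. Failing that, one might hope for a test that recognizes the systems in which it does. Both hopes fail with one fair coin toss per iteration. In this paper, we
\begin{itemize}
\item determine the worst-case loss of steady states for power $s^\alpha$, over systems whose speed limit permits the best delay of the mean curve (Theorem~\ref{thm:loss});
\item construct, for every power function that is regular in the sense of Definition~\ref{def:reg}, a one-parameter family of systems with arbitrarily small noise in which steady states become optimal at a noncomputable threshold (Theorem~\ref{thm:main});
\item and conclude that, for such a power function, no algorithm decides from two rational piecewise linear curves whether a steady state is asymptotically optimal (Corollary~\ref{cor:main}).
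\end{itemize}
Theorem~\ref{thm:main} is the main result. It keeps the other assumptions of~\cite{AYH}: the curves are known, continuous, and nondecreasing, the deadline is hard, and any speed in $(0,1]$ may be chosen in any iteration. Its curves have a fixed but very large number of pieces, so it limits general characterizations and does not describe typical profiles.

Section~\ref{sec:model} gives the model. Section~\ref{sec:loss} treats the loss under power laws, and Section~\ref{sec:main} proves the main result.

\subsection{Related Work}

Stochastic voltage scaling usually takes the workload distribution to be independent of the schedule; see, e.g., Xu et al.~\cite{XMM}. The example in Section~\ref{sec:loss} absorbs fluctuations in a distant deadline, much as Berry and Gallager~\cite{BG} absorb them in a buffer.

Undecidability in control typically draws on a state of dimension at least two~\cite{KCG,BT,Lof} or on partial observation~\cite{MHC,CLSZ}. For fully observed Markov decision processes with one counter, Piribauer and Baier~\cite{PB} prove hardness for the Positivity problem, which is not known to imply undecidability. Finkel et al.~\cite{FHY} obtain undecidability for one-counter chains with general counter-dependent weights. We know of no earlier undecidability result for a fully observed scalar system driven by finitely many monotone piecewise linear maps.

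Our proof simulates a probabilistic automaton. Emptiness for such automata is undecidable~\cite{NH}, and Rote~\cite{Rote} showed that this holds even when only the output values vary. The idea of concentrating undecidability in one noncomputable threshold comes from Purcell et al.~\cite{PLC}, who study lattice Hamiltonians. We also borrow the evaluation of polynomials by counting paths~\cite{SS}, the running of weighted automata on the digits of a real number~\cite{DL,CK}, and the doubling dynamics of bold play~\cite{DS}. Our layout lemma is related to queue layouts of graph subdivisions~\cite{DW}. The new steps are to realize an automaton by two monotone maps with almost no drift, and to protect it from a controller that sees its state and can change its input.

\section{Problem Formulation}
\label{sec:model}

\subsection{Model}

We use the units of~\cite{AYH}. The power at speed $s$ is $P(s)$, where $P:[0,1]\to\mathbb R_+$ is nondecreasing, convex, and continuous. Iteration $i$ has workload $w_i$, speed $s_i\in(0,1]$, and delay $t_i=w_i/s_i$. A \emph{system} consists of a deadline $T$, an initial workload $w_1\ge\wbase>0$, and two nondecreasing curves $W_+,W_-:(0,T]\to[\wbase,\infty)$. It evolves by
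\[
w_{i+1}=W_{\xi_i}(t_i),
\]
where $\xi_1,\xi_2,\dots$ are independent fair signs. The \emph{mean curve} is $\bar W=(W_++W_-)/2$. The system has \emph{noise at most $\eps$} if $|W_\pm-\bar W|\le\eps\bar W$. Noise zero gives the model of~\cite{AYH}.

A \emph{policy} chooses $s_i$ as a function of $\xi_1,\dots,\xi_{i-1}$, so it knows $w_i$. It must ensure $t_i\le T$ for every outcome.

\subsection{Asymptotic Optimality}

The average power of a policy over $n$ iterations is
\[
\POL(n):=\frac{\E\sum_{i=1}^n t_iP(s_i)}{\E\sum_{i=1}^n t_i}.
\]
Let $\OPT(n)$ be its infimum over policies for $n$ iterations. Randomizing among policies cannot lower this infimum. A policy is \emph{asymptotically optimal} if $\POL(n)-\OPT(n)\to0$.

\begin{obs}[Monotonicity]
\label{obs:mono}
Lowering the curves pointwise does not increase $\OPT(n)$.
\end{obs}
\begin{proof}
Keep the same delays for every outcome of the coins. No speed increases.
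\end{proof}

\subsection{Problem Statement}

Under noise, speed and delay cannot in general both stay constant, so we allow either.

\begin{defn}[Steady policy]
A policy is \emph{steady} if, from some fixed iteration on, it uses one fixed speed or one fixed delay. Its \emph{long-run power} is $\lim_n\POL(n)$.
\end{defn}

The policy of~\cite{AYH} for continuous curves is steady. Our question is the following.
\begin{quote}
How much can steady policies lose, and can one tell from the curves whether they lose at all?
\end{quote}

\section{The Loss of Steady States: a Special Case}
\label{sec:loss}

In this section $P(s)=s^\alpha$ with $\alpha>1$. A system is \emph{unsaturated} if $\bar W(t)/t$ attains its minimum $\hat s$ on $(0,T]$ at some $\tau$ with $w_1,W_+(\tau),W_-(\tau)\le\tau$.

\begin{thm}[Tight loss factor]
\label{thm:loss}
Let $0<\eps<1$ and $\Gamma:=((1+\eps)^\alpha+(1-\eps)^\alpha)/2$. Every unsaturated system of noise at most $\eps$ has a steady policy of long-run power at most $\Gamma\liminf_n\OPT(n)$. For each $\Gamma'<\Gamma$, there is such a system in which every steady policy has long-run power above $\Gamma'\limsup_n\OPT(n)$.
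\end{thm}
\begin{proof}
The lower bound of~\cite{AYH} carries over. Every policy has $\E w_{i+1}\ge\hat s\,\E t_i$, so for large $n$ Jensen's inequality gives
\[
\POL(n)\ge P\Big(\frac{\E\sum_i w_i}{\E\sum_i t_i}\Big)\ge\hat s^\alpha\Big(1-\frac{T}{n\wbase}\Big)^\alpha.
\]
The fixed delay $\tau$ is feasible. It uses two equally likely speeds $(1\pm\eps')\hat s$ with $0\le\eps'\le\eps$, so its long-run power is at most $\Gamma\hat s^\alpha$.

For tightness, take $W_\pm(t)=(1\pm\eps)\max(t,1)/2$, $w_1=1/2$, and $T\ge1$. This system is unsaturated, with $\tau=1$. Any fixed delay costs at least $\Gamma2^{-\alpha}$. So does any fixed speed, because a speed below $(1+\eps)/2$ misses the deadline on a long run of plus signs.

Now fix $s\in(1/2,1)$ and use $t_i=\min(w_i/s,T)$, which is feasible as $w_i\le T$. Choose $p>1$ so close to $1$ that
$\zeta:=\frac12\sum_\pm((1\pm\eps)/(2s))^p<1$. Then $\E t_{i+1}^p\le\zeta(\E t_i^p+1)$, and so $\E t_i^p\le1/(1-\zeta)$ for all $i$. By Markov's inequality, the expected energy of iteration $i$ is at most
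\[
s^\alpha\E t_i+T\Pr[t_i=T]\le s^\alpha\E t_i+T^{1-p}/(1-\zeta).
\]
Since $t_i\ge(1-\eps)/2$, we get $\OPT(n)\le s^\alpha+O(T^{1-p})$ uniformly in $n$. Take $s$ close to $1/2$, and then $T$ large.
\end{proof}

\section{Undecidability: the General Case}
\label{sec:main}

\subsection{Overview}

\begin{defn}[Regular power function]
\label{def:reg}
Let $s_0\in(0,1)$ be rational, and let $\lambda_-\le\lambda_+$ be the one-sided derivatives of $P$ at $s_0$. We call $P$ \emph{regular at $s_0$} if $\lambda_->0$ and either
\begin{itemize}
\item $\lambda_-=\lambda_+$ and $P(s)\ge P(s_0)+\lambda_-(s-s_0)+\mu(s-s_0)^2$ on $[0,1]$ for some $\mu>0$, or
\item $\lambda_-<\lambda_+$ and $\lambda_+/\lambda_-$ is rational.
\end{itemize}
\end{defn}
Every non-affine $P$ that is $C^2$ on $(0,1)$ is regular at any rational point where $P''>0$. The convexification of a rational table of speed modes, as used in~\cite{AYH}, is regular at any corner with positive left slope.

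\begin{thm}[A noncomputable threshold]
\label{thm:main}
Let $P$ be regular at $s_0$, and let $\eps>0$. There are a noncomputable $\omega\in(0,1)$ and systems $\mathcal S_\theta$, $\theta\in[0,1]$, of noise at most $\eps$, with $T=1$ and a common rational $w_1$, such that:
\begin{enumerate}
\item[(i)] The curves are continuous and have finitely many linear pieces. Their breakpoints are fixed rational points, except that one has a height that is an increasing affine function of $\theta$ with rational coefficients.
\item[(ii)] For every $\theta$, running at speed $s_0$ keeps the workload and delay constant, and no steady policy has long-run power below $P(s_0)$.
\item[(iii)] If $\theta\ge\omega$, then $\OPT(n)\ge P(s_0)-O(1/n)$.
\item[(iv)] If $\theta<\omega$, then $\limsup_n\OPT(n)<P(s_0)$.
\end{enumerate}
\end{thm}

\begin{cor}[Undecidability]
\label{cor:main}
Fix a regular $P$ and $\eps>0$. No algorithm decides whether a system with rational piecewise linear data has an asymptotically optimal steady policy. This holds for continuous curves with noise at most $\eps$ and a fixed number of pieces.
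\end{cor}
\begin{proof}
Such an algorithm would decide whether $\theta\ge\omega$ for rational $\theta$, and bisection would compute $\omega$.
\end{proof}

The idea is as follows. At speed $s_0$, the delay performs an almost fair random walk between two steady states at which the noise vanishes. A step of size $\delta$ away from the lower one costs $o(\delta)$, and repeated doubling magnifies it with probability of order $\delta$. The policy can thus write any word into the digits of the delay at a negligible price. The coin then runs a probabilistic automaton on this word, and the output is paid as a tiny change of workload. Leaving the steady state is profitable exactly when some word has expected output below $1/2$.

There are two obstacles. Monotone maps preserve order, whereas the transitions of an automaton must cross each other; Lemma~\ref{lem:layout} resolves this. Moreover, the policy may rewrite the word after seeing part of the run; Lemma~\ref{lem:no} shows that this cannot create a profit.

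\subsection{Preliminaries}

\paragraph*{Changing coordinates}
Let $M,N$ be integers with $0<2M<N$. We call $[M,N-M]$ the \emph{core} and write $\langle x\rangle$ for the point of the core nearest to $x$. Put $\lambda=(\lambda_-+\lambda_+)/2$. Let $\chi$ be the continuous function with $\chi(N)=1$ whose slope is $\rho\lambda/\lambda_-$ left of the core, $\rho$ on it, and $\rho\lambda/\lambda_+$ right of it. Here $\rho>0$ is a rational so small that $\chi(0)\ge\max(s_0,1/(1+\eps))$.

Let $f_\pm:[0,N]\to[0,N]$ be continuous and nondecreasing with $f_\pm(0)=0$, and set $f_\pm(x)=0$ for $x<0$. These maps define the system
\begin{equation}
\label{eq:sys}
T=1,\qquad w_1=\wbase=s_0\chi(0),\qquad W_\pm(\chi(x))=s_0\chi(f_\pm(x)).
\end{equation}
Its workloads lie in $[s_0\chi(0),s_0]$, so its noise is at most $\eps$.

Write $w_i=s_0\chi(y_i)$ and $t_i=\chi(x_i)$. Then $y_1=0$ and $y_{i+1}=f_{\xi_i}(x_i)$. Having seen $y_i$, the policy picks $x_i\le N$. Every $x_i\in[0,N]$ is feasible, and $x_i=y_i$ means speed $s_0$. Define the \emph{drift} and the \emph{deviation cost} by
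\[
g(x):=\frac{f_+(x)+f_-(x)}2-x,\qquad
c(y,x):=\frac{\chi(x)\big[P(s_0\chi(y)/\chi(x))-P(s_0)\big]}{s_0\lambda\rho}+x-y.
\]
Since $\E y_{i+1}=\E[x_i+g(x_i)]$, every policy satisfies
\begin{equation}
\label{eq:excess}
\E\sum_{i=1}^n t_i\big(P(s_i)-P(s_0)\big)=s_0\lambda\rho\Big(\E\sum_{i=1}^n\big[c(y_i,x_i)+g(x_i)\big]-\E y_{n+1}\Big).
\end{equation}

\begin{lemma}[Deviation cost]
\label{lem:cost}
There is $c_0>0$, independent of $f_\pm$, such that $c(y,x)\ge c_0(\langle y\rangle-\langle x\rangle)^2$ for all feasible pairs. Also $c(y,y)=0$, and both $c(0,\delta)$ and $c(N,N-\delta)$ are $o(\delta)$ as $\delta\downarrow0$.
\end{lemma}
\begin{proof}
The tangent inequalities $P(s)-P(s_0)\ge\lambda_\pm(s-s_0)$ give
\[
c(y,x)\ge\int_y^x\Big(1-\frac{\lambda_-\chi'}{\lambda\rho}\Big)\quad\text{if }x>y,\qquad
c(y,x)\ge\int_x^y\Big(\frac{\lambda_+\chi'}{\lambda\rho}-1\Big)\quad\text{if }x<y.
\]
For the pairs $(0,\delta)$ and $(N,N-\delta)$, the integrand vanishes and the tangent inequality is tight up to $o(\delta)$. Both integrands are nonnegative and equal $(\lambda_+-\lambda_-)/(2\lambda)$ on the core. So $c_0=(\lambda_+-\lambda_-)/(2\lambda N)$ works if $\lambda_-<\lambda_+$. Otherwise $\chi$ is affine, and Definition~\ref{def:reg} with $\chi(x)\le1$ gives $c(y,x)\ge(\mu s_0\rho/\lambda)(y-x)^2$.
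\end{proof}

\paragraph*{Staged automata}
A \emph{staged automaton} has finitely many states, divided into stages $1,\dots,J+2$. For each state and letter $b\in\{0,1\}$, it has a list of $2^h$ successors, possibly with repetitions, and moves to a uniformly random entry. We require $h\ge3$.

In stages $j\le J$, letter $1$ keeps the stage and letter $0$ advances it by one. Stage $J+1$ consists of four \emph{terminals} $q$, with outputs $\out(q)=0,\frac12,1,\theta$. Stage $J+2$ consists of a \emph{sink}, to which all transitions of the last two stages lead. Each stage has a designated \emph{null} state, all of whose successors are null. The null terminal has output $\frac12$.

A word is \emph{complete} for stage $j\le J+1$ if it has the form $1^{m_j}0\cdots1^{m_J}0$; for $j=J+1$ this is the empty word. For such a word $u$ and a state $q$ of stage $j$, let $A_q(u)$ be the expected output minus $\frac12$. Thus $A_q=0$ for null $q$.

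The next two lemmas are proved in Section~\ref{sec:deferred}.

\begin{lemma}[Evaluating a polynomial]
\label{lem:aut}
From $D\in\mathbb Z[m_1,\dots,m_J]$ with $J\ge2$, one can compute a staged automaton, with transitions independent of $\theta$, and a state $q_1$ of stage $1$ such that
\[
2^{h|u|}A_{q_1}(u)=\theta m_2+m_1\big(D(m_1,\dots,m_J)^2-1\big)\qquad\text{for }u=1^{m_1}0\cdots1^{m_J}0.
\]
\end{lemma}

\begin{lemma}[Layout]
\label{lem:layout}
Let $G$ be a finite directed multigraph with at least two nodes, one of them $q_1$. Suppose every node has exactly two outgoing edges, labeled $+$ and $-$. One can compute positive integers $L\ge10$, $M$, and $N>4M$, a function $\sigma_0$ on $[0,N]$, and a set of even integers called \emph{vertices}. There is one vertex for each node, and the others are called \emph{relays}. Writing $v_\pm:=v\pm\sigma_0(v)$, the following hold.
\begin{enumerate}
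\item[(a)] $\sigma_0$ is $1$-Lipschitz, integral at integers, and linear between consecutive integers. It equals $\min(x,N-x)$ outside the core and is at least $2$ on the core.
\item[(b)] $\sigma_0$ is constant on the \emph{cell} $[v,v+1]$ of each vertex $v$.
\item[(c)] A node $v$ has \emph{arcs} to both $v_+$ and $v_-$, and a relay has an arc to exactly one of them. Arcs end at vertices and lead from every relay to a node. From a node $v$ via $v_\pm$, they next reach a node after exactly $L$ steps, namely the head of the $\pm$ edge of $v$.
\item[(d)] One relay $v_0$, whose arcs lead to $q_1$, has its cell in $[M,2M]$. All other cells lie in $(2M,N-2M)$.
\end{enumerate}
\end{lemma}

\subsection{Proposed Construction}

\paragraph*{The graph}
Take the automaton of Lemma~\ref{lem:aut} for a polynomial $D$ chosen below. The nodes of $G$ are its states and additional nodes called \emph{forks}. For each state $q$ and letter $b$, draw an edge from $q$ to a new fork, labeled $-$ if $b=0$ and $+$ if $b=1$. One edge of this fork goes to the null state of the successors' stage. The other goes to the root of a complete binary tree of forks with $h$ levels, whose $2^h$ outgoing edges end at the listed successors. Label the two edges of each fork $+$ and $-$, and apply Lemma~\ref{lem:layout}. Put
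\[
\gamma:=2^{h-(h+2)L},\qquad B:=1/(2^{-2L}+\gamma).
\]
Since $h\ge3$ and $L\ge10$, we have $\gamma\le2^{-4L}\le B^{-2}$ and $B\ge2^{19}$.

\paragraph*{The threshold}
Let $\mathbb N=\{0,1,\dots\}$. The Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat} gives an algorithm that turns a program enumerating a set $X\subseteq\mathbb N^2$ into a polynomial $D$ such that $(m_1,m_2)\in X$ if and only if $D(m_1,\dots,m_J)=0$ for some $m_3,\dots,m_J\in\mathbb N$. Kleene's recursion theorem~\cite{Rog} says that, for every total computable transformation of programs, some program enumerates the same set as its image.

Let $K\subset\mathbb N$ be the halting set. Given a program, compute its $D$ and then the rational $B$ above. Output a program that enumerates
\begin{equation}
\label{eq:omega}
\{(m_1,m_2):m_1<\omega m_2\},\qquad\text{where }\omega:=\tfrac12\sum_{k\in K}B^{-k}.
\end{equation}
This is possible because enumerating $K$ approximates $\omega$ from below. We use the $D$, $B$, and $\omega$ of a fixed point of this transformation. Then $D$ represents the set~\eqref{eq:omega} for its own $B$. The number $\omega\in(0,1)$ is noncomputable, since approximations to it reveal $K$ digit by digit.

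\begin{obs}[Sign of the output]
\label{obs:sign}
Some complete word $u$ has $A_{q_1}(u)<0$ if and only if $\theta<\omega$.
\end{obs}
\begin{proof}
By Lemma~\ref{lem:aut}, $A_{q_1}(u)<0$ means $D=0$ and $\theta m_2<m_1$. This can be arranged exactly when $\theta m_2<m_1<\omega m_2$ has a solution.
\end{proof}

\paragraph*{A fair walk}
Consider a walk on the vertices that tosses a fair sign, follows the arc of that sign, and dies if there is none. Let $p(v,q)$ be the probability that the first automaton state it visits from $v$, counting $v$ itself, is $q$. All $q$ with $p(v,q)>0$ lie in one stage $j(v)$. Put $\ell_v:=\sum_q p(v,q)>0$. A state $q$ has $\ell_q=1$ and $\ell_{q_\pm}=2(2^{-2L}+\gamma)=2/B$. Every other vertex has $\ell_v\le\frac12$.

We obtain $\sigma$ from $\sigma_0$ by adding a tent in each cell, and we set $F_\pm(x):=x\pm\sigma(x)$. At a state $q$, we add $-\min(z,1-z)$ at the point $q+z$, for $z\in[0,1]$. This gives
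\begin{equation}
\label{eq:state}
\big(F_-(q+z),\,F_+(q+z)\big)=
\begin{cases}
(q_-+2z,\ q_+)&\text{if }0\le z\le\frac12,\\
(q_-+1,\ q_++2z-1)&\text{if }\frac12\le z\le1.
\end{cases}
\end{equation}
At any other vertex $v$, let $\ell_\pm$ be $\ell_{v_\pm}$ if that arc exists and $0$ otherwise, so that $\ell_++\ell_-=2\ell_v$. We add a symmetric tent on $[v,v+2\ell_v]$ with initial slope $(\ell_+-\ell_-)/(2\ell_v)$. This gives
\begin{equation}
\label{eq:relay}
F_\pm(v+\ell_vz)=v_\pm+\ell_\pm z\qquad(0\le z\le1).
\end{equation}
The function $\sigma$ is still $1$-Lipschitz. Hence $F_\pm$ are nondecreasing and $2$-Lipschitz. They fix $0$ and $N$ and map integers to integers.

\paragraph*{Codes}
With $c_0$ from Lemma~\ref{lem:cost}, let $\kappa:=\min(c_0/22,1/100)$. Choose an integer $k_0\ge2$ so large that
\begin{equation}
\label{eq:eta}
\eta:=B^{-k_0}\qquad\text{satisfies}\qquad H:=\frac{8B^2\eta}{\min_v\ell_v^2}\le\frac{\kappa}{16}.
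\end{equation}
Let $\phi_b(z):=b/2+z/B$ and $z^*:=1/(2B)+\eta/2$. Put $Z_{J+1}:=\{0,z^*,1\}$. Let the other $Z_j$ be the unique nonempty compact sets with
\[
Z_{J+2}=\{1\}\cup\phi_0(Z_{J+2})\cup\phi_1(Z_{J+2}),\qquad
Z_j=\{1\}\cup\phi_0(Z_{j+1})\cup\phi_1(Z_j)\quad(j\le J).
\]
These unions are disjoint. Each $Z_j$ lies in $[0,1]$ and contains $0$ and $1$. The set $Z_{J+2}$ contains $\frac12\sum_{k\in K'}B^{-k}$ for every $K'\subseteq\mathbb N$, and in particular $\frac12$ and $\omega$. The \emph{code} of a word $u=b_1\cdots b_r$ that is complete for stage $j$ is $[u]:=\phi_{b_1}\circ\dots\circ\phi_{b_r}(z^*)\in Z_j$. Define
\[
Z:=\{0,1,\dots,N\}\cup\bigcup_v\big(v+\ell_vZ_{j(v)}\big).
\]
For $x\in[0,N]$, let $\pi x$ be the nearest point of $Z$, taking the smaller in a tie, and let $d(x):=|x-\pi x|$.

\paragraph*{The drift}
The \emph{active intervals} are $[v,v+\ell_v]$ for forks and relays $v$, and $q+\phi_b([0,1])$ for nonterminal states $q$ and $b\in\{0,1\}$. Their endpoints belong to $Z$. Define $g$ on $[0,N]$ as follows.
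\begin{itemize}
\item On active intervals and outside the core, $g=0$.
\item On the cell of a terminal $q$, the function $z\mapsto g(q+z)$ linearly interpolates
\[
(0,0),\quad\big(\tfrac1{4B},\tfrac1{16B}\big),\quad\big(z^*,\eta(\out(q)-\tfrac12)\big),\quad\big(\tfrac14,\tfrac1{16}\big),\quad(1,0).
\]
\item On the rest of the core, where $Z$ contains only integers, $g=d/2$.
\end{itemize}
Thus $g$ is continuous, has finitely many pieces, and satisfies $|g|\le\frac14$. Its slopes on a terminal cell are within $0.01$ of $\frac14,-\frac14,\frac14,-\frac1{12}$, so it is $\frac12$-Lipschitz. Moreover,
\begin{equation}
\label{eq:penalty}
g(x)\ge g(\pi x)+d(x)/16\qquad\text{for $x$ in the core outside the active intervals.}
\end{equation}
Indeed, on a terminal cell, $g$ is concave between consecutive points of $Z$, so it suffices to check the two midpoints. There $(g(x)-g(z))/|x-z|$ is within $0.01$ of $\frac14$ or $\frac1{12}$, for either neighbor $z\in Z$.

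Finally, put
\[
f_\pm(x):=F_\pm(x+g(x)).
\]
These maps are nondecreasing and $3$-Lipschitz, and their drift is $g$. Let $\mathcal S_\theta$ be the system~\eqref{eq:sys}.

\subsection{Analysis}

\subsubsection{The curves and the steady policies}

\begin{lemma}[Basic properties]
\label{lem:basic}
The systems $\mathcal S_\theta$ satisfy (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
All data other than $\theta$ are rational. The parameter affects $g$ only on $q+[\frac1{4B},\frac14]$, for the terminal $q$ of output $\theta$. There $x+g(x)\in[q,q+\frac12]$. By~\eqref{eq:state}, $f_+$ is independent of $\theta$, and $f_-$ depends on it only through the breakpoint $f_-(q+z^*)=q_-+1/B+2\eta\theta$. These values lie in the core, where $\chi$ is affine. This proves (i).

Speed $s_0$ keeps $x_i=y_i=0$. We have $f_+(x)\ge x$ everywhere, that is, $W_+(t)\ge s_0t$. A fixed speed below $s_0$ therefore misses the deadline on a long run of plus signs. For a fixed delay $\chi(x)$, by~\eqref{eq:excess} it suffices to show that $g(x)+\frac12\sum_\pm c(f_\pm(x),x)\ge0$. This is clear if $g(x)\ge0$. Otherwise $x$ lies in a terminal cell, where $|\langle f_\pm(x)\rangle-x|\ge1$. The deviation cost is then at least $c_0$, while $g(x)\ge-\eta\ge-c_0$.
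\end{proof}

\subsubsection{The value of a code}

Define $U:Z\to\mathbb R$ as follows. For a state $q$ and a word $u$ complete for its stage, let
\[
U(q+[u]):=\eta\gamma^{|u|}A_q(u).
\]
Let $U=0$ at all other points of $Z$ in state cells, and at all integers. For a fork or relay $v$, let $U(v+\ell_vz):=\sum_qp(v,q)U(q+z)$.

\begin{lemma}[The coin runs the automaton]
\label{lem:harm}
If $\theta\in Z_{J+2}$, then $f_\pm(Z)\subseteq Z$, and
\[
U(x)=g(x)+\tfrac12\big(U(f_+(x))+U(f_-(x))\big)\qquad\text{for all }x\in Z.
\]
\end{lemma}
\begin{proof}
At integers every term is zero. For forks and relays, the claim follows from~\eqref{eq:relay} and the one-step recursion for $p(v,q)$.

Let $x=q+\phi_b(z)$ for a nonterminal state $q$. By~\eqref{eq:state}, one image of $x$ is an integer. The other is $v+\ell_vz$, where $v=q_-$ if $b=0$ and $v=q_+$ if $b=1$. Null states contribute nothing, so $\frac12U(v+\ell_vz)$ is $\gamma$ times the average of $U(q'+z)$ over the listed successors $q'$. This is $\eta\gamma^{|u|+1}A_q(bu)$ if $z=[u]$ for a word $u$ complete for their stage, and zero otherwise. In both cases it equals $U(x)$.

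Finally, let $x=q+z^*$ for a terminal $q$. Then $g(x)=U(x)$ and
\[
x+g(x)=q+\phi_0\circ\phi_1\circ\phi_0^{k_0-2}(\out(q)).
\]
Since $\out(q)\in Z_{J+2}$, the images of $x$ are an integer and a point of $q_-+\ell_{q_-}Z_{J+2}$. The function $U$ vanishes at both.
\end{proof}

\begin{lemma}[Nearby codes have nearly equal values]
\label{lem:flat}
For $z,z'\in Z$, we have $|U(z)-U(z')|\le H(z-z')^2$.
\end{lemma}
\begin{proof}
Suppose $U(z)\ne0$ and $z'\ne z$. Then $z=v+\ell_v[u]$ for some $u=b_1\cdots b_r$, and $|U(z)|\le\eta\gamma^r\le\eta B^{-2r}$. The interval $\phi_{b_1}\circ\dots\circ\phi_{b_r}([0,1])$ meets $Z_{j(v)}$ only in its endpoints and $[u]$. Hence $|z-z'|\ge\ell_vB^{-r}/(2B)$, which gives $|U(z)|\le\frac H2(z-z')^2$. The same bound holds for $U(z')$.
\end{proof}

\subsubsection{Below the threshold}

\begin{lemma}[Profitable excursions]
\label{lem:yes}
If $\theta<\omega$, then $\limsup_n\OPT(n)<P(s_0)$.
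\end{lemma}
\begin{proof}
By Observation~\ref{obs:mono}, we may raise $\theta$ to a partial sum of the series for $\omega$. Then $\theta\in Z_{J+2}$ and still $\theta<\omega$. Observation~\ref{obs:sign} gives a point $z^\circ=v_0+\ell_{v_0}[u]\le2M$ with $U(z^\circ)<0$.

Consider running at speed $s_0$ from a point of $Z$. The walk stays in $Z$ and reaches an integer within two steps with probability at least $\frac12$. On the integers it is a martingale that moves at every step until it hits $\{0,N\}$. So the hitting time has finite mean. By Lemma~\ref{lem:harm} and optional stopping, the expected sum of $g$ from $z^\circ$ until this time is $U(z^\circ)$.

Let $\delta=2^{-r}$ with $r\ge1$, and use the policy
\[
x_i=\delta z^\circ\ \text{ if }y_i=0,\qquad x_i=N-\delta\ \text{ if }y_i=N,\qquad x_i=y_i\ \text{ otherwise.}
\]
On $[0,M]$ we have $f_+(x)=2x$ and $f_-(x)=0$. So an attempt from $0$ reaches $z^\circ$ with probability $\delta$, and otherwise returns to $0$. Likewise, an attempt from $N$ reaches $N-1$ with probability $\delta$, and so ends at $0$ with probability $\delta/N$. Attempts from $N$ meet no drift.

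The iterations with $y_i=0$ divide the run into independent, identically distributed cycles of finite mean length. A cycle reaches $N$ with probability at most $\delta$, and then makes $N/\delta$ attempts from $N$ in expectation. Its expected sum of $c+g$ is therefore at most
\[
c(0,\delta z^\circ)+\delta U(z^\circ)+Nc(N,N-\delta)=\delta U(z^\circ)+o(\delta),
\]
by Lemma~\ref{lem:cost}. Fix $r$ so that this is negative. By the renewal-reward theorem, the quantity~\eqref{eq:excess} divided by $n$ has a negative limit. The total delay is at most $n$, and the lemma follows.
\end{proof}

\subsubsection{At and above the threshold}

\begin{lemma}[No policy profits]
\label{lem:no}
If $\theta\ge\omega$, then $\OPT(n)\ge P(s_0)-O(1/n)$.
\end{lemma}

By Observation~\ref{obs:mono}, we may take $\theta=\omega\in Z_{J+2}$. We extend $U$ to a potential that charges for the distance from $Z$. Let $a(x):=2\kappa$ on the cells of forks and $a(x):=3\kappa$ elsewhere. On the core, put
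\[
V(x):=U(\pi x)+a(x)d(x)^2,\qquad\widetilde V(x):=V(x)+\kappa d(x)^2.
\]
Outside the core, put $V=\widetilde V=0$. Note that $V\ge U\circ\pi$ on $[0,N]$, with equality on $Z$. The coin toss gains the margin $\kappa d(x)^2$, and this margin helps to pay for the next move of the policy.

\begin{claim}[The coin's move]
\label{cl:coin}
For all $x\le N$, we have $\widetilde V(x)\le g(x)+\frac12\big(V(f_+(x))+V(f_-(x))\big)$.
\end{claim}
\begin{proof}
\emph{Case 1: $x$ is outside the core.} Then $g(x)\ge0$; recall that the drift is $-x$ for $x<0$. Both images lie in $[0,2M]\cup[N-2M,N]$. The only nonzero values of $U$ there are positive multiples of $A_{q_1}(u)$, in the cell of $v_0$. These are nonnegative by Observation~\ref{obs:sign}. So the right side is at least $0=\widetilde V(x)$.

\emph{Case 2: $x$ is in an active interval $I$.} By~\eqref{eq:state} and~\eqref{eq:relay}, the maps $f_\pm$ are affine on $I$, with slopes $e_\pm\ge0$ summing to $2$. A map of slope zero has an integer value. A map of positive slope carries $I$ onto some $[v,v+\ell_v]$, and carries $Z\cap I$ \emph{onto} $Z\cap[v,v+\ell_v]$. Hence $\pi f_\pm(x)=f_\pm(\pi x)$ and $d(f_\pm(x))=e_\pm d(x)$. By Lemma~\ref{lem:harm}, the right side equals
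\[
U(\pi x)+\tfrac12\big(a(f_+(x))e_+^2+a(f_-(x))e_-^2\big)d(x)^2.
\]
If $I$ belongs to a fork, both images lie in relay cells, and the coefficient of $d(x)^2$ is at least $3\kappa$. Otherwise the slopes are $0$ and $2$, and the coefficient is at least $4\kappa$. In both cases it is at least $a(x)+\kappa$.

\emph{Case 3: $x$ is elsewhere in the core.} Put $z=\pi x$ and $d=d(x)\le1$. The point $f_\pm(z)\in Z$ is within $3d$ of $f_\pm(x)$, and hence within $6d$ of $\pi f_\pm(x)$. Lemma~\ref{lem:flat} gives $V(f_\pm(x))\ge U(f_\pm(z))-36Hd^2$. By~\eqref{eq:penalty} and Lemma~\ref{lem:harm}, the right side is at least
\[
U(z)+d/16-36Hd^2\ge U(z)+4\kappa d^2\ge\widetilde V(x),
\]
since $36H+4\kappa\le\frac{25}4\kappa\le\frac1{16}$.
\end{proof}

\begin{claim}[The policy's move]
\label{cl:policy}
For every feasible pair, $V(y)\le c(y,x)+\widetilde V(x)$.
\end{claim}
\begin{proof}
Neither $V$ nor $\widetilde V$ changes when its argument $x$ is replaced by $\langle x\rangle$. By Lemma~\ref{lem:cost}, it suffices to prove $V(y)\le c_0r^2+\widetilde V(x)$ for $x,y$ in the core, where $r=|x-y|$.

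Put $d=d(x)$. Then $d(y)\le d+r$ and $|\pi y-\pi x|\le2d+2r$. Lemma~\ref{lem:flat} and~\eqref{eq:eta} give
\[
U(\pi y)\le U(\pi x)+\tfrac\kappa2(d^2+r^2).
\]
If $a(y)=a(x)$, we use $d(y)^2\le\frac76d^2+7r^2$. If not, an integer lies between $x$ and $y$, so $d(y)\le r$. Either way,
\[
a(y)d(y)^2\le a(x)d^2+\tfrac\kappa2d^2+21\kappa r^2.
\]
Add the two inequalities and use $22\kappa\le c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
By Claims~\ref{cl:coin} and~\ref{cl:policy}, every policy satisfies
\[
\E\big[c(y_i,x_i)+g(x_i)\big]\ge\E V(y_i)-\E V(y_{i+1}).
\]
The sum telescopes and $V$ is bounded. So the quantity~\eqref{eq:excess} is bounded below by a constant that depends on neither $n$ nor the policy. Divide by $\E\sum_it_i\ge n\wbase$.
\end{proof}

Lemmas~\ref{lem:basic}, \ref{lem:yes}, and~\ref{lem:no} together prove Theorem~\ref{thm:main}.

\subsection{Deferred Proofs}
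\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:aut}]
For $k_1,\dots,k_J\in\mathbb N$, form a component with states $(j,i)$ in stage $j$, where $1\le j\le J$ and $0\le i\le k_j$. On letter $1$, the state $(j,i)$ goes to itself and, if $i<k_j$, also to $(j,i+1)$. On letter $0$, the state $(j,k_j)$ goes to $(j+1,0)$, where $(J+1,0)$ denotes a terminal of our choice. The word $u$ labels exactly $\prod_j\binom{m_j}{k_j}$ paths from $(1,0)$ to this terminal.

Every integer polynomial is a sum of such products with signs $\pm1$, repetitions allowed. Expand $m_2+2m_1(D^2-1)$ in this way. Take one component per term, ending at output $1$ for a positive term and at output $0$ for a negative term. Add a component that counts $m_2$ and ends at output $\theta$. Let a new state $q_1$ inherit the outgoing transitions of all the states $(1,0)$. Pad every list to a common length $2^h\ge8$ with the null state of the appropriate stage.

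Each path now has probability $2^{-h|u|}$, so
\[
2^{h|u|}A_{q_1}(u)=\tfrac12\big(m_2+2m_1(D^2-1)\big)+\big(\theta-\tfrac12\big)m_2=\theta m_2+m_1(D^2-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layout}]
We place all nodes in a central zone. Each connection travels out to a zone of its own and turns around there. The shifts it receives from the other zones cancel on the way back.

Number the nodes $1,\dots,\nu$. Subdivide every edge by a new relay, and give the two halves of the $\pm$ edge of node $i$ the indices $\pm i$ and $\pm(2\nu+1-i)$. Each $k\in\{\pm1,\dots,\pm2\nu\}$ then indexes one half-edge. Give the nodes and the new relays distinct \emph{offsets} from $\{2,4,8,\dots,2^{3\nu}\}$. Let $o_k\ne o'_k$ be the offsets of the tail and head of half-edge $k$. Half-edges of the same sign have distinct tails.

Put $R=(2\nu+1)2^{3\nu}+1$, $M=20R$, and $N=(4\nu+5)M$. For $-2\nu-1\le k\le2\nu$, let \emph{zone $k$} be the interval of radius $R$ about $N/2+kM$. Offsets are measured from the center of a zone. Place the nodes and the new relays at their offsets in zone $0$. Set $\sigma_0=M$ on zones $0$ and $-2\nu-1$, and
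\[
\sigma_0=M+\mathrm{sgn}(k)(o_k-o'_k)\quad\text{on every other zone $k$.}
\]
These values lie within $R$ of $M$, and the remaining intervals of the core have length at least $9R$. We can therefore interpolate monotonically with slopes $0,\pm1$ to satisfy (a).

Consider the positive side, and let $S_j=\sum_{i=1}^j(o_i-o'_i)$. Stepping outward from offset $o$ in zone $0$ reaches offset $o+S_{j-1}$ in zone $j$. Stepping inward from offset $o'+S_j$ in zone $j$ leads to offset $o'$ in zone $0$. For half-edge $k>0$, create
\begin{itemize}
\item an outward relay at offset $o_k+S_{j-1}$ of zone $j$, for $1\le j<k$, and
\item an inward relay at offset $o'_k+S_j$ of zone $j$, for $1\le j\le k$.
\end{itemize}
Since $o_k+S_{k-1}=o'_k+S_k$, these form a path of $2k$ arcs from the tail to the head.

We check that the paths are compatible. Outward relays of different half-edges are distinct, because their tails are. Inward relays coincide only if they have the same head, in which case they have the same continuation. If an outward relay of $k$ coincided with an inward relay of $k'$ in zone $j<k$, then $o_k-o'_{k'}=o_j-o'_j\ne0$. A nonzero difference of two powers of two determines both powers. Thus $o_k=o_j$, which contradicts $j\ne k$.

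The negative side is identical, with $S_j=\sum_{i=1}^j(o_{-i}-o'_{-i})$ and $S_{2\nu+1}=S_{2\nu}$. There we also create inward relays leading to $q_1$ in all zones $-1,\dots,-2\nu-1$. The same check covers them. The outermost one is $v_0$.

Every edge of $G$ has become a path of $2i+2(2\nu+1-i)=4\nu+2=:L$ arcs, which gives (c). All zone centers and offsets are even, and offsets are at most $R-1$ in absolute value, which gives (b). Zone $-2\nu-1$ is centered at $3M/2$, and the other centers lie in $[5M/2,N-5M/2]$, which gives (d).
\end{proof}

\section{Conclusion and Future Work}

With one continuous nondecreasing curve, a sustainable system always has an asymptotically optimal steady state~\cite{AYH}. With two curves and a fair coin, whether it has one is undecidable for every regular power function, however small the noise. No effective characterization of steady-state optimality can therefore cover this stochastic model. Approximation remains possible, and Theorem~\ref{thm:loss} gives the exact guarantee of steady states for power laws on unsaturated systems.

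Our construction uses noise whose size depends on the delay and vanishes at the two steady states. We do not know whether undecidability persists for multiplicative noise, $W_\pm=(1\pm\eps)W$, or how few linear pieces suffice.

\end{document}
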